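\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\tO}{\widetilde O}
\newcommand{\one}{\mathbf 1}
\newcommand{\cG}{\mathcal G}

\begin{document}

\title{Learning Contracts in a Secondary Spectrum Market:\\ A Sharp Menu-Size Threshold for a Zero-Cost Seller}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a license holder that sells non-guaranteed bandwidth through a menu of contracts, and that has to learn its market from the contracts buyers choose. Buyers privately know their channel quality and their bounded demand. They are drawn independently from an arbitrary unknown distribution, with no monotonicity or smoothness condition. The seller posts at most $L$ contracts at a time and is compared with the best fixed menu of $M$ contracts, for fixed $L\ge M\ge2$. We show that at zero operating cost the minimax regret over $T$ buyers is, up to logarithmic factors, $T^{3/4}$ if $L\le M+2$ and $T^{2/3}$ if $L\ge M+3$. Thus the third spare contract lowers the exponent, and no other one does. Both upper bounds extend to positive cost, the second with $L\ge M+4$. If menus may be arbitrarily long, we show that $\tO(\eta^{-2})$ buyers suffice to come within $\eta$ of the best deterministic menu of any size. At zero cost this number is optimal up to logarithmic factors.
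\end{abstract}

\section{Introduction}

A license holder will open its idle spectrum to secondary users only if doing so pays. One way to make it pay is to post a menu of contracts, each naming an amount of bandwidth and a price. The bandwidth is available only part of the time, so its worth to a buyer depends on two private quantities: how often the channel works for that buyer, and how much of it the buyer can use.

Sheng and Liu \cite{SL} formulated this design problem for a seller who knows the distribution of buyer types. They solved it for two types, for a common channel condition, and under a monotonicity condition that puts all types in a single order. They also pointed out that the distribution could be learned from a stream of buyers, with contracts serving as the arms of a bandit.

This paper determines the cost of such learning when the goal is the best \emph{menu} and the types are not ordered. Running a bandit algorithm on a grid of $M$-contract menus gives regret of order $T^{(2M+1)/(2M+2)}$, which is nearly linear for long menus. But a menu is also a question put to the buyer, and a contract can be posted only for the information it yields. We therefore distinguish the size $M$ of the benchmark from the number $L\ge M$ of contracts the seller may post, and call the other $L-M$ contracts \emph{spare}.

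The closest earlier studies are \cite{TL,DHP}. Tekin and Liu \cite{TL} obtain sublinear regret for menus when types are one-dimensional, have a bounded density and have ordered preferences. Devanur, Haghpanah and Psomas \cite{DHP} study the same two-dimensional valuations that arise here. They obtain regret $\tO(\sqrt T)$ for a fixed finite set of demands, provided the revenue curve of each demand is concave. Without such assumptions, regret of order $T^{2/3}$ is the classical rate for a single posted price \cite{KL}. Balcan and Beyhaghi \cite{BB} learn menus of lotteries and two-part tariffs by discretization, and our Lemma \ref{lem:disc} adapts their rank-based discount. For a single private value, menus with fractional allocations reveal much more than a price does \cite{Zuo,DLS}. The small add-on contracts with which we measure channel quality rest on the same idea. Our multiscale estimates are in the spirit of the chaining arguments for auctions in \cite{CGGG,Han}.

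For independent buyers from an arbitrary distribution with bounded demand, we establish the following.
\begin{enumerate}
\item Regret $\tO(T^{3/4})$ is achievable for every fixed $M$ without spare contracts. At zero cost and for $M\ge2$, this is optimal up to logarithms even with two spare contracts.
\item Regret $\tO(T^{2/3})$ is achievable with four spare contracts, and with three at zero cost. At zero cost and for $M\ge2$, no fixed number of spare contracts improves this exponent.
\item With no limit on menu size, $\tO(\eta^{-2})$ observed choices suffice to find an $\eta$-optimal deterministic menu. At zero cost, $\Omega(\eta^{-2})$ buyers are needed even if their types are revealed.
\end{enumerate}

Section \ref{sec:model} sets up the model. Sections \ref{sec:two}, \ref{sec:three} and \ref{sec:unlimited} prove the three results in turn, and Section \ref{sec:discussion} discusses their scope.

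\section{Model and Assumptions}\label{sec:model}

A \emph{contract} $a=(x,t)$ offers bandwidth $x\ge0$ for a total payment $t\ge0$. Its profit is $w(a)=t-cx$, where the operating cost $c\in[0,1]$ is known. The seller has enough bandwidth to honor every contract. Unlike \cite{SL}, we let it post unprofitable contracts while it learns.

As in \cite{SL}, a buyer has traffic $q$, loss tolerance $\epsilon\le q$, and a channel $B\in\{0,1\}$ with $P(B=1)=b$. We normalize $q\le1$. The buyer supplements a contract with the least amount $y\ge0$ of guaranteed bandwidth, bought at unit price, for which $E(q-y-xB)^+\le\epsilon$. This amount is
\[
y=\max\Big\{0,\;q-\epsilon-bx,\;q-\frac{\epsilon}{1-b}\Big\}=q-\epsilon-b\min(x,d),
\qquad d=\min\Big\{\frac{q-\epsilon}{b},\frac{\epsilon}{1-b}\Big\},
\]
where a fraction with denominator zero is $+\infty$. The contract therefore saves the buyer
\[
u_z(x,t)=b\min(x,d)-t .
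\]
We call $z=(b,d)$ the \emph{type}. We have $d\le q$, and the choice $q=d$, $\epsilon=(1-b)d$ shows that every point of $[0,1]^2$ is a type. Let
\[
\|z-z'\|=\sup_x|b\min(x,d)-b'\min(x,d')|\le|b-b'|+|d-d'|.
\]

A \emph{menu} $\pi$ is a finite list of contracts. Its \emph{options} are these contracts and the null option $(0,0)$. A buyer chooses an option that maximizes $u_z$. Ties go to the higher profit, as in \cite{SL}, and then to the smaller quantity. Let $f_\pi(z)$ be the resulting profit. For a type distribution $\mu$, put $V(\pi)=\int f_\pi\,d\mu$. Let $\OPT_M$ be the supremum of $V$ over menus of at most $M$ contracts, and let $\OPT_\infty=\sup_M\OPT_M$.

In each of $T$ rounds the seller posts at most $L$ contracts, a new buyer is drawn independently from $\mu$, and the seller sees only the option chosen. The seller knows $T$ and may randomize. The minimax regret is
\[
\Reg_{M,L}(T)=\inf_{\text{policies}}\ \sup_\mu\ \big(T\cdot\OPT_M-E[\text{total profit}]\big).
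\]
Constants may depend on $M$ and $L$, and $\tO$ hides logarithmic factors.

We use two simplifications. First, call a menu \emph{normal} if $x\le1$ and $cx\le t\le1$ for all its contracts. Any menu can be made normal without lowering $f_\pi$, by cutting quantities to $1$ and deleting the contracts that violate $cx\le t\le1$. Second, our constructions may produce negative payments. In that case we raise the payments of all contracts equally until the lowest is zero. Comparisons between contracts are unchanged, and the null option is still no better than the cheapest contract, so profit does not fall.

Profit is discontinuous in the type, but a small discount makes it robust. A \emph{$\kappa$-copy} of a contract $a$ is a finite set of contracts such that each has profit within $\kappa/2$ of $w(a)$, and for each type $z$ the best of them has utility within $\kappa/2$ of $u_z(a)$.

\begin{lemma}\label{lem:disc}
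Let $\pi$ have $n$ contracts, all of nonnegative profit. Give each contract $a$ a score in $[w(a),w(a)+K]$, and give the null option score $0$. Lower the payment of each contract by $3\kappa$ times the number of options of smaller score, and then replace it by a $\kappa$-copy. The resulting menu $\pi'$ satisfies, for every $z$,
\[
f_{\pi'}(z)\ge\sup_{\|z'-z\|\le\kappa/2}f_\pi(z')-K-(3n+1)\kappa .
\]
\end{lemma}
\begin{proof}
Let $z'$ choose $a$ from $\pi$. For $z$, no option of $\pi$ beats $a$ by more than $\kappa$. An option of smaller score is discounted by at least $3\kappa$ less than $a$, so its copy loses to the copy of $a$. Hence $z$ chooses from the copy of an option whose score is at least $w(a)$. That option had profit at least $w(a)-K$, of which at most $(3n+1)\kappa$ is lost.
\end{proof}

Throughout, $h$ is a negative power of two, and $\cG$ is the set of normal menus of at most $M$ contracts whose entries are multiples of $h$. Thus $\log|\cG|=O(\log(1/h))$. Apply Lemma \ref{lem:disc} with $K=0$ and $\kappa=4\rho$, use rounding as the copy, and make the two simplifications. For every normal $\pi$ of size at most $M$ and every $\rho\ge h$, this gives a menu $\pi^\rho\in\cG$ with
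\begin{equation}\label{eq:robust}
f_{\pi^\rho}(z)\ge\sup_{\|z'-z\|\le\rho}f_\pi(z')-O(\rho)\qquad\text{for all }z.
\end{equation}

Finally, to \emph{rescale} a menu by $(\lambda,\alpha)$ is to post $(\alpha x,\alpha\lambda t)$ in place of each $(x,t)$. If $\lambda$ is independent of $\alpha$ and has a density, then almost surely a buyer $(b,d)$ chooses as the type $(b/\lambda,d/\alpha)$ would from the original menu. Indeed, their utilities are proportional. Almost surely the only ties are between equal payments, and the smaller quantity wins these in both menus.

\section{At most two spare contracts}\label{sec:two}

\begin{theorem}\label{thm:two}
For all $c$ and all fixed $L\ge M\ge1$, $\Reg_{M,L}(T)=\tO(T^{3/4})$. If $c=0$ and $2\le M\le L\le M+2$, then $\Reg_{M,L}(T)=\Omega(T^{3/4})$.
\end{theorem}

\subsection{Upper bound}

We use the following result \cite[Prop.~5.1]{LSW}. Suppose $k$ arms have rewards in $[0,1]$ and known features in $\mathbb R^N$, and their means are within $\zeta$ of a linear function of the features. Then there is a policy with regret $O(\sqrt{NT\log(kT)}+\zeta T\sqrt N\log T)$.

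Take $h\asymp T^{-1/4}$ and let $\cG$ be the set of arms. To pull $\pi$, draw independent standard normal $\xi_1,\xi_2$, and rescale $\pi$ by $\lambda=e^{h(\xi_1+\ln T)}$ and $\alpha=e^{h(\xi_2+\ln T)}$. The reward is the unscaled profit of the chosen option, namely $f_\pi(\tilde z)$ with $\tilde z=(b/\lambda,d/\alpha)$. In expectation it is within $\tO(h)$ of the actual profit. With probability $1-O(1/T)$ we have $\tilde z\in[0,1]^2$ and $\|\tilde z-z\|=\tO(h)$. By \eqref{eq:robust}, some arm has mean at least $\OPT_M-\tO(h)$.

It remains to find features. Types with $\min(b,d)<1/T$ contribute $O(1/T)$ to each mean. For any other type, $\ln\tilde z$ is normal with covariance $h^2I$ and center in a fixed square of side $O(\log T)$. Write the center as $y+h\theta$ with $y\in h\mathbb Z^2$ and $\theta\in[0,1]^2$.

The density of $N(\theta_i,1)$ relative to $N(0,1)$ is $\sum_n\theta_i^n\mathrm{He}_n/n!$. The Hermite polynomials $\mathrm{He}_n$ are orthogonal with squared norms $n!$, so truncation at degree $O(\log T)$ leaves an $L^2$ error of at most $1/T$. Hence, given $z$, the mean reward is within $O(1/T)$ of a linear combination of the known numbers
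\[
E\big[f_\pi(e^{y+h\xi})\,\mathrm{He}_m(\xi_1)\,\mathrm{He}_n(\xi_2)\big],\qquad m,n=O(\log T),
\]
with coefficients that do not depend on $\pi$. Averaging over $z$, we may take $N=\tO(h^{-2})$ and $\zeta=O(1/T)$. The regret is $\tO(hT+\sqrt T/h)=\tO(T^{3/4})$. \qed

\subsection{Lower bound}\label{sec:lower}

Let $c=0$. We build a market with a two-parameter family of optimal menus, and then slightly favor one of them. We allow demands larger than $1$, since dividing all demands, quantities and payments by a constant restores the normalization. We use the coordinates $(\beta,d)$ with $\beta=1/b$.

The distribution $\mu_0$ is an equal mixture of $M$ components:
\begin{itemize}
\item a main population, in which $d$ is uniform on $[12,30]$ and, independently, $P(b\ge s)=1/(4s)$ for $s\in[1/4,1]$;
\item the single type $(b,d)=(1,1)$;
\item the single types $(b,d)=(10^{-i},10^{2i})$ for $2\le i\le M-1$.
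\end{itemize}
In the new coordinates, $\mu_0$ has constant density $p_0=1/(72M)$ on $(1,4]\times[12,30]$.

Fix a menu and a demand $d$. Let $u(b)$ be the buyer's best utility, and let $X(b)$ be the minimum of $d$ and the chosen quantity. Then $u$ is convex, $u'=X$ almost everywhere, and the payment is $bX-u$. So the main population pays on average
\[
\frac{X(1)-u(1)}4+\int_{1/4}^1\frac{bu'(b)-u(b)}{4b^2}\,db=\frac{X(1)}4-u(1/4)\le\frac d4 .
\]
Thus the expected payments of the components are at most $21/4$, $1$ and $10^i$ respectively. Let $V^*$ be the average of these $M$ bounds.

Let $k=(x,\Delta)$ range over the $h^{-2}$ points of $h\mathbb Z^2$ in $[3,4)\times[7,8)$, where $h\le1/16$. Put
\[
\pi_k=\{(x,1),\ (30,1+\Delta)\}\cup\{(10^{2i},10^i):2\le i\le M-1\}.
\]
Under $\pi_k$ each single type pays its full value, and in the main population $X(1)=d$ and $u(1/4)=0$. So every $\pi_k$ earns $V^*$. On the box $W=[2,3]\times[17,27]$, the payment is $1+\Delta\one[d\ge x+\Delta\beta]$.

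Fix a nonzero smooth function $\psi$ with values in $[0,1]$ and support in $[2.2,2.8]$. Let $\chi(y)=\operatorname{sign}(y)\one[|y|\le1]$, and define
\begin{align*}
G_k(\beta,d)&=\psi(\beta)\,\chi\big((d-x-\Delta\beta)/h\big),\\
g_k(\beta,d)&=G_k(\beta+h,d+h)-G_k(\beta+h,d)-G_k(\beta,d+h)+G_k(\beta,d).
\end{align*}
Then $|g_k|\le4$, $g_k$ is supported in $W$, and $\int g_k=0$. Let $\mu_k$ be $\mu_0$ plus the signed density $p_0g_k/8$, so that $\mu_k\ge\mu_0/2$. Write $V_k$ for the expected profit under $\mu_k$, and $\langle\cdot,\cdot\rangle$ for the Lebesgue inner product. Moving the two differences onto the indicator gives
\[
\langle\one[d\ge x+\Delta\beta],g_k\rangle
=h\int\psi\cdot\Big(\int_0^1\chi-\int_{-\Delta}^{1-\Delta}\chi\Big)=h\int\psi .
\]
Therefore $V_k(\pi_k)\ge V^*+c_0h$ for a constant $c_0>0$.

The next two lemmas limit what one buyer can reveal about $k$. They are proved in the Appendix. The first is an almost-orthogonality estimate of the kind familiar for ridge functions \cite{Can}. For a convex set $Q$, let $\omega(Q)$ be the smaller of the lengths of its two coordinate projections.

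\begin{lemma}\label{lem:bessel}
For every measurable $S$, $\sum_k\langle\one_S,g_k\rangle^2=O(h\,\mu_0(S))$. For every convex $Q\subseteq W$, $\sum_k\langle\one_Q,g_k\rangle^2=O(h^2\omega(Q))$.
\end{lemma}

Call a menu \emph{sparse} if no closed interval of length $1/2$ contains the payments of four options.

\begin{lemma}\label{lem:cells}
Let $S$ be the set of types choosing a given option from a menu of at most $L$ contracts. Up to a null set, $S\cap W$ is a disjoint union of at most $L+2$ convex sets $Q$. If the menu is sparse, they can be chosen with $\omega(Q)=O(\mu_0(S))$.
\end{lemma}

Let $I_k(\pi)$ be the Kullback--Leibler divergence of the buyer's choice under $\mu_0$ from the choice under $\mu_k$. It is at most $\sum_S(\mu_k(S)-\mu_0(S))^2/\mu_k(S)$, where $S$ runs over the choice sets. The lemmas give
\begin{equation}\label{eq:info}
\sum_kI_k(\pi)=O(h)\ \text{ for every menu},\qquad
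\sum_kI_k(\pi)=O(h^2)\ \text{ for every sparse menu}.
\end{equation}
Payments on $W$ are bounded, so the lemmas also give $\sum_k(V_k(\pi)-V_0(\pi))^2=O(h^2)$. Say that $\pi$ is \emph{good for $k$} if $V_k(\pi)-V_0(\pi)\ge c_0h/2$. Each menu is good for only $O(1)$ indices.

Under $\mu_k$, a round has expected regret at least $c_0h/2$ if its menu is not good for $k$, and at least $-O(h)$ in any case. Fix a policy. Let $N_k$ count the rounds whose menu is good for $k$. Let $\bar I$ be the average over $k$ of the divergence of the whole history under $\mu_0$ from that under $\mu_k$. As in the standard bandit argument \cite{ACFS}, Pinsker's inequality gives
\[
h^2\sum_kE_kN_k\le O(h^2T)+T\sqrt{\bar I/2}.
\]
So if $h$ and $\bar I$ are below a small constant, the regret under some $\mu_k$ is $\Omega(hT)$.

For any fixed $L$, the chain rule and \eqref{eq:info} give $\bar I=O(h^3T)$. Taking $h$ to be a small multiple of $T^{-1/3}$ proves
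\begin{equation}\label{eq:lower23}
\Reg_{M,L}(T)=\Omega(T^{2/3})\qquad(c=0,\ L\ge M\ge2).
\end{equation}

Now let $L\le M+2$, and suppose $V_0(\pi)\ge V^*-1/(4M)$. Every component then pays within $1/4$ of its bound. So $\pi$ has an option with payment in each of the $M+1$ windows
\[
\{0\},\qquad[3/4,1],\qquad[5,30],\qquad[10^i-1/4,\,10^i]\quad(2\le i\le M-1).
\]
An interval of length $1/2$ misses at least $M$ windows, and there are at most $M+3$ options. Hence $\pi$ is sparse.

Under $\mu_0$, then, every round has nonnegative expected regret, and a menu that is not sparse costs at least $1/(4M)$. If the expected number of such rounds exceeds $hT$, the regret under $\mu_0$ is $\Omega(hT)$. Otherwise \eqref{eq:info} gives $\bar I=h^2\,O(h\cdot hT+h^2T)=O(h^4T)$. Taking $h$ to be a small multiple of $T^{-1/4}$ completes the proof of Theorem \ref{thm:two}. \qed

\section{Three or more spare contracts}\label{sec:three}

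\begin{theorem}\label{thm:three}
Fix $M\ge1$. If $L\ge M+4$, or if $c=0$ and $L\ge M+3$, then $\Reg_{M,L}(T)=\tO(T^{2/3})$. If $c=0$, then $\Reg_{M,L}(T)=\Omega(T^{2/3})$ for all fixed $L\ge M\ge2$.
\end{theorem}

The lower bound is \eqref{eq:lower23}. For the upper bound, we first show that four contracts can test whether a type lies in a small region. We then show that this test is cheap near a decision boundary of a good menu, and that such tests suffice to compare good menus.

Take $h\asymp T^{-1/3}$. Every posted menu will be rescaled with fresh independent $\lambda,\alpha$ uniform on $[1,1+h]$. Rescaling changes the profit of each contract by $O(h)$. By \eqref{eq:robust}, passing to the law of $(b/\lambda,d/\alpha)$ lowers $\OPT_M$ by at most $O(h)$. We may therefore assume that $\mu$ has density at most $4h^{-4}$ on $[h,1]^2$ and that $b<1$.

\subsection{Probing the type distribution}

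Let $\sigma\in\{h,2h,4h,\dots,1/2\}$ and $\delta,\ell\in\{h,2h,4h,\dots,1\}$. A \emph{$\delta$-row} is one of the $1/\delta$ equal half-open subintervals of some $[\sigma,2\sigma)$. A \emph{rectangle} is a set $R=I\times[x,x+\ell)$, where $I$ is a row and $[x,x+\ell)$ is one of the $1/\ell$ equal subintervals of $[h,1+h)$. It is a \emph{$\delta$-square} if $I$ is a $\delta$-row and $\ell=\delta$. Put $R^+=I\times[x-\ell,x+2\ell)$ if $\ell>h$, and $R^+=R$ if $\ell=h$.

We round each type $z$ to a point $\hat z=(\hat b,\hat d)$. Fix an irrational number in every $h$-row. If $b\in[\sigma,2\sigma)$, let $\hat b$ be the number in its $h$-row. Let $\hat d$ be $(d-U\sigma h/b)^+$ rounded down to a multiple of $h$, where $U$ is independent and uniform on $[0,1]$. If $b<h$, let $\hat z=(0,0)$. Then $\|z-\hat z\|\le3h$.

A \emph{grid point} is a pair consisting of one of these irrational numbers and an element of $\{0,h,2h,\dots,1\}$. Let $\hat\mu$ be the law of $\hat z$, and put $\hat V(\pi)=\int f_\pi\,d\hat\mu$. By \eqref{eq:robust},
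\begin{equation}\label{eq:hat}
\max_{\cG}\hat V\ge\OPT_M-O(h),\qquad V(\pi^{3h})\ge\hat V(\pi)-O(h).
\end{equation}

Let $\tau=h^{20}$. A \emph{probe} with parameters $h\le s<s'\le1$, $y\ge h$ and $\Delta\ge0$ consists of the four contracts
\[
(y,t),\qquad(y+\tau,\ t+s\tau),\qquad(y+2\tau,\ t+(s+s')\tau),\qquad(X,\ t+\Delta),
\]
where $t$ and $X\ge y+\Delta/s+\tau$ are free. Its outcome is $1$ if the second contract is chosen, and $0$ otherwise.

The second contract loses to the first if $d\le y$. If $d\ge y+2\tau$, it beats the first and third exactly when $s<b<s'$. It then beats the fourth exactly when $d<y+\Delta/b+\tau(1-s/b)$. So a probe posted alone, with $t=0$, has outcome
\begin{equation}\label{eq:probe}
\one[\,s\le b<s',\ \ y<d<y+\Delta/b\,],
\end{equation}
except on a set of probability $O(\tau h^{-4})$. The chance of any exception in $T$ rounds is $O(1/T)$, so we treat \eqref{eq:probe} as exact. This region has a slanted side, which can be removed by combining probes.

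\begin{lemma}\label{lem:rect}
Let $R=I\times[x,x+\ell)$ be a rectangle with $I\subseteq[\sigma,2\sigma)$. At most five random probes, each with $[s,s')\subseteq I$, $y\in[x,x+\ell]$ and $\Delta\le\sigma\ell$, yield a variable $Y_R$ with
\[
|Y_R|\le4,\qquad EY_R=\hat\mu(R),\qquad EY_R^2=O(\hat\mu(R^+)).
\]
\end{lemma}
\begin{proof}
Let $U,U'$ be independent and uniform on $[0,1]$. Let $P(y,l)$ be the outcome of the probe with $[s,s')=I$, position $y$ and $\Delta=\sigma l$. Let $P_0$ be the outcome of the probe with $[s,s')=I\cap[2\sigma U',\infty)$, position $x+U\ell$ and $\Delta=\sigma\ell$. If this interval is empty, set $P_0=0$.

Fix a type with $b\in I$, and put $r_l(y)=\min\{1,\,b(d-y)^+/(\sigma l)\}$. By \eqref{eq:probe},
\begin{align*}
E\,P(y,Ul)&=\one[d>y]-r_l(y),\\
E\,2P_0&=\frac b{\sigma\ell}\int_x^{x+\ell}\one[0<d-y<\sigma\ell/b]\,dy=r_\ell(x)-r_\ell(x+\ell).
\end{align*}
The probability that this type is rounded into $R$ is $r_h(x)-r_h(x+\ell)$. Hence
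\[
Y_R=2P_0+P(x,U\ell)-P(x,Uh)-P(x+\ell,U\ell)+P(x+\ell,Uh)
\]
has mean $\hat\mu(R)$. A probe has outcome $1$ only if $b\in I$ and $x<d<x+2\ell$. For $\ell>h$ this forces $\hat z\in R^+$, which bounds the second moment. For $\ell=h$ take $Y_R=2P_0$, so that $EY_R^2=2\hat\mu(R)$.
\end{proof}

\begin{lemma}\label{lem:all}
With $\tO(h^{-2})$ probes posted alone, the seller can estimate $\hat\mu(R)$ to within $3h$ for all rectangles $R$, with probability $1-O(1/T)$.
\end{lemma}
\begin{proof}
For each row $I$, start from $I\times[h,1+h)$ and repeatedly halve the second factor. At a rectangle $R$, take $\tO(1/h)$ copies of $Y_R$. By the Chernoff bound they determine $v_R=EY_R^2+h$ up to a constant factor. By Bernstein's inequality, $\tO(v_R/h^2)$ further copies determine $\hat\mu(R)$ to within $h$. Continue to the two halves if the estimate exceeds $2h$. Otherwise estimate all descendants by $0$.

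Fix $\delta$ and $\ell$. There are $\tO(1/h)$ rows, and we only split rectangles of mass above $h$. So $\tO(1/h)$ rectangles of this shape are visited. Each point lies in at most three of their sets $R^+$. Thus $\sum v_R=\tO(1)$ for each of the $O(\log^2T)$ shapes.
\end{proof}

\subsection{Placing a probe in a profitable menu}

A probe posted alone costs constant regret. The next lemma reduces this cost to the size of the region probed. It is the only step that treats $c=0$ separately.

\begin{lemma}\label{lem:host}
Let $\pi\in\cG$. Suppose a type $z^\circ=(b^\circ,d^\circ)$ with $b^\circ\ge c$ has as a best response a contract $(x_j,t_j)$ of $\pi$ with $x_j\ge d^\circ$. Let $R=I\times[x,x+\delta)$ be a $\delta$-square with $b^\circ\in I$ and $|x-d^\circ|\le9\delta$. Then each probe used for $Y_R$ can be made part of a menu in which its outcome is still \eqref{eq:probe}, and whose expected profit is at least $\hat V(\pi)-O(\delta)$. This menu has at most $M+4$ contracts, and at most $M+3$ if $c=0$.
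\end{lemma}
\begin{proof}
If $c=0$, let $a^\circ=(x_j,t_j)$. If $c>0$, add the contract $a^\circ=(d^\circ,t_j)$ to $\pi$. No buyer strictly prefers it to $(x_j,t_j)$, so adding it does not lower $f_\pi$. In both cases $a^\circ$ is a best response of $z^\circ$. It also maximizes $w+u_{z^\circ}$, which for quantity $x'$ equals $b^\circ\min(x',d^\circ)-cx'$. So every option $a$ satisfies
\begin{equation}\label{eq:margin}
u_{z^\circ}(a^\circ)-u_{z^\circ}(a)\ge\max\{0,\ w(a)-w(a^\circ)\}.
\end{equation}

Apply Lemma \ref{lem:disc} with $\kappa=100\delta$ and $K=3(M+2)\kappa$. Give $a^\circ$ the score $w(a^\circ)+K$, and score the other contracts by their profits. Each of those is its own copy. The copy of $a^\circ$ is the probe, with $t$ equal to the discounted payment of $a^\circ$.

If $c>0$, take $X=x+3\delta$. All four contracts are then within $\kappa/4$ of the discounted $a^\circ$ in both coordinates. If $c=0$, take $X=\max(x_j,x+3\delta)$. The fourth contract is again this close, and the other three have payments this close and smaller quantities. In either case the probe is a $\kappa$-copy. Lemma \ref{lem:disc} with $z'=\hat z$ gives the profit bound.

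It remains to check the outcome. A type outside the region \eqref{eq:probe} already rejects the second contract in favor of another one in the probe. A type inside it is within $\kappa/4$ of $z^\circ$. For such a type, \eqref{eq:margin} shows that the best probe contract beats each option of smaller score by at least $3\kappa-\kappa$. Any other option has $w(a)\ge w(a^\circ)+K$, and is beaten by at least $K-3(M+1)\kappa-\kappa>0$. So this type chooses from the probe.
\end{proof}

\subsection{The boundaries of a good menu}

Fix $\pi\in\cG$. Delete every option for which another offers at least the same quantity at a lower payment. Order the rest so that quantities increase and payments do not decrease.

For irrational $b$, call option $j$ a \emph{record} if $bx_j-t_j$ is larger than for all earlier options. An option that is not a record loses to an earlier one for every $d$. If $i<j$ are consecutive records, then $j$ beats $i$ exactly when
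\[
d>D_{ij}(b):=x_i+(t_j-t_i)/b,\qquad\text{and}\qquad x_i\le D_{ij}(b)<x_j .
\]
As $d$ grows, the buyer therefore moves through the records in order.

The set of records changes at only $O(M^2)$ values of $b$. An \emph{edge} $e$ consists of one of the resulting intervals $B_e$ and two records $i<j$ that are consecutive on it. Write $D_e=D_{ij}$ and $w_e=w(x_j,t_j)-w(x_i,t_i)$. There are $O(1)$ edges. At all grid points, and at all other $d$ away from the switches,
\begin{equation}\label{eq:edges}
f_\pi(b,d)=\sum_ew_e\,\one[b\in B_e,\ d>D_e(b)].
\end{equation}
For $b\in B_e$ we have $b>t_j/x_j\ge c$, and so
\begin{equation}\label{eq:jump}
w_e=b(D_e-x_i)-c(x_j-x_i)\ge-(x_j-D_e).
\end{equation}
Thus a drop of size $m$ in profit is followed by a stretch of length at least $m$ with no switch.

The \emph{low side} of $e$ is $\{d\le D_e(b)\}$ if $w_e\ge0$, and $\{d>D_e(b)\}$ otherwise. Let $Z_e(\rho)$ be the set of grid points on the low side with $b\in B_e$ and $|d-D_e(b)|\le\rho$. Near-optimality forces this set to be light, whatever the distribution.

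\begin{lemma}\label{lem:light}
For $\rho\ge h$, $\ |w_e|\,\hat\mu(Z_e(\rho))\le\OPT_M-\hat V(\pi)+O(\rho)$.
\end{lemma}
\begin{proof}
For $(b,d)\in Z_e(\rho)$ we find $d'$ with $|d'-d|\le2\rho$ and $f_\pi(b,d')\ge f_\pi(b,d)+|w_e|-\rho$. If $|w_e|\le\rho$, take $d'=d$. If $w_e>\rho$, take $d'$ just above $D_e$. By \eqref{eq:jump}, the drops in $[d,D_e)$ total at most $\rho$. If $w_e<-\rho$, take $d'$ just below $D_e$. By \eqref{eq:jump}, there is no other switch between $d'$ and $d$.

It follows that
\[
E\sup_{\|z'-\hat z\|\le2\rho}f_\pi(z')\ge\hat V(\pi)+|w_e|\,\hat\mu(Z_e(\rho))-\rho .
\]
By \eqref{eq:robust}, the left side is at most $V(\pi^{2\rho+3h})+O(\rho)\le\OPT_M+O(\rho)$.
\end{proof}

We now cut the low side into squares. The values $\hat b$ in $B_e$ are exactly those in some union of $O(\log T)$ disjoint rows. Fix one of them, a $\delta_0$-row $I_0$. Call a square $R\subseteq I_0\times[h,1+h)$ \emph{admissible} if all grid points of $R^+$ are on the low side. Since $R^+=R$ for $h$-squares, the maximal admissible squares partition the grid points of the low side in $I_0\times[h,1+h)$.

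The admissible $\delta_0$-squares fill an initial or final part of $I_0\times[h,1+h)$, which is a union of $O(\log T)$ disjoint rectangles. Call the other maximal admissible squares \emph{boundary squares} of $\pi$.

Let $R$ be a boundary $\delta$-square, and let $R'$ be the $2\delta$-square containing it. Then $R'^+$ contains $R^+$, has length $6\delta$ in the $d$ direction, and has a grid point that is not on the low side. For grid values $b,b'$ in the row of $R'$,
\[
|D_e(b)-D_e(b')|=\frac{t_j-t_i}{b}\cdot\frac{|b-b'|}{b'}\le2\delta .
\]
Hence all grid points of $R^+$ lie in $Z_e(8\delta)$. This has two consequences. First, Lemma \ref{lem:host} applies to $R$ with $z^\circ=(b,D_e(b))$, for any grid value $b$ in its row. Second, the boundary $\delta$-squares of a given $e$ and $I_0$ satisfy
\begin{equation}\label{eq:var}
|w_e|\sum_R\hat\mu(R^+)\le3\big(\OPT_M-\hat V(\pi)\big)+O(\delta).
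\end{equation}

When $w_e\ge0$, the region $\{d>D_e\}$ is the complement of the low side in $I_0\times[h,1+h)$. So \eqref{eq:edges} yields a known expansion
\begin{equation}\label{eq:expand}
\hat V(\pi)=\sum_{O(\log^2T)\text{ rectangles}}\pm w_e\,\hat\mu(R)\ -\sum_{e,\,I_0,\,\delta}\ |w_e|\sum_{\text{boundary }\delta\text{-squares}}\hat\mu(R).
\end{equation}

\subsection{The algorithm}

Let $C$ be a large constant and $\Lambda=C\log^5T$. The seller runs the following steps until the $T$ buyers are used up.

\begin{description}
\item[Step 1.] Estimate all rectangles by Lemma \ref{lem:all}. Set $\Pi=\cG$ and $\gamma=1$.
\item[Step 2.] If $\gamma<Ch\log^2T$, go to Step 5.
\item[Step 3.] For each $\delta$, and each $\delta$-square $R$ that is a boundary square of some menu in $\Pi$, pick one such menu. Average $N_\delta=\lceil\Lambda(\gamma+\delta)/\gamma^2\rceil$ fresh copies of $Y_R$, placing the probes in that menu by Lemma \ref{lem:host}.
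\item[Step 4.] Estimate $\hat V(\pi)$ for all $\pi\in\Pi$ from \eqref{eq:expand}, using Step 1 for the first sum and Step 3 for the second. Keep the menus within $\gamma/4$ of the largest estimate. Halve $\gamma$ and go to Step 2.
\item[Step 5.] Choose any $\pi\in\Pi$, and post $\pi^{3h}$ from then on.
\end{description}

\begin{proof}[Proof of Theorem \ref{thm:three}]
We claim that, with probability $1-O(1/T)$, the following holds at every visit to Step 2: the set $\Pi$ contains a maximizer of $\hat V$ over $\cG$, and all its members are within $\gamma$ of the maximum. This is true at the start.

Assume it holds now, and fix $\pi\in\Pi$ and a triple $(e,I_0,\delta)$. The error in the corresponding term of \eqref{eq:expand} is a sum of independent centered variables, each of size $O(1/N_\delta)=O(\gamma/\Lambda)$. By Lemma \ref{lem:rect}, \eqref{eq:hat} and \eqref{eq:var}, its variance is
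\[
O\big((\gamma+\delta)/N_\delta\big)=O(\gamma^2/\Lambda).
\]
By Bernstein's inequality and a union bound over $T^{O(1)}$ cases, all these errors are $O(\gamma\sqrt{\log T/\Lambda})$ with probability $1-T^{-2}$.

Each menu has $O(\log^2T)$ triples, and the first sum in \eqref{eq:expand} has error $O(h\log^2T)$. For large $C$, every estimate in Step 4 is therefore correct to within $\gamma/8$. A maximizer survives, and all survivors are within $\gamma/2$ of it. This proves the claim.

Step 1 costs regret $\tO(h^{-2})$. In Step 3 there are $\tO(\delta^{-2})$ squares of size $\delta$. Each uses at most $5N_\delta$ buyers, at expected regret $O(\gamma+\delta)$ per buyer. For each of the $O(\log^2T)$ pairs $(\gamma,\delta)$, the cost is
\[
\tO\Big(\frac{(\gamma+\delta)^2}{\gamma^2\delta^2}\Big)=\tO(h^{-2}).
\]
By \eqref{eq:hat}, Step 5 costs $\tO(h)$ per buyer. Failure events contribute $O(1)$ in total. The regret is $\tO(h^{-2}+hT)=\tO(T^{2/3})$.
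\end{proof}

\section{Unlimited number of contracts}\label{sec:unlimited}

We now remove the limit from both the seller and the benchmark. The menus to be compared then have an unbounded number of parameters. All constants in this section are absolute.

\begin{theorem}\label{thm:unlimited}
For every $c$ and $\eta\in(0,1/10)$, there is a policy that posts menus of $O(\eta^{-2})$ contracts to $\tO(\eta^{-2})$ buyers and then outputs a finite menu $\pi$. For every $\mu$, it achieves $V(\pi)\ge\OPT_\infty-\eta$ with probability $1-O(\eta^3)$. Consequently, regret $\tO(T^{2/3})$ against $\OPT_\infty$ is achievable. If $c=0$, any policy that finds such a menu with probability $2/3$ for every $\mu$ needs $\Omega(\eta^{-2})$ buyers, even if it sees their types.
\end{theorem}

A long menu need not give a buyer more bandwidth than it can use. For a normal menu $\pi$ and $b,d\ge0$, we accordingly define
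\[
F_\pi(b,d)=\max\{t+c(d-x)^+:\ (x,t)\text{ is a best response of }(b,d)\}.
\]
Then $F_\pi-cd$ is the profit when only usable bandwidth has a cost, and $F_\pi-cd\ge f_\pi\ge0$.

\begin{lemma}\label{lem:mono}
$F_\pi$ is nondecreasing in $b$ and in $d$. For $h\le\rho\le3$, one can construct from $\pi$ a finite menu $\pi'$ such that, for every type,
\[
f_{\pi'}(b,d)\ge F_\pi\big((1+\rho)b,\ d+\rho\big)-cd-O(\rho).
\]
\end{lemma}
\begin{proof}
If $b<c$, only the null option is a best response, and $F_\pi$ takes its least possible value $cd$. So let $b\ge c$, and let $(x,t)$ attain $F_\pi(b,d)$. Let $(x',t')$ be a best response after one coordinate has increased. Since $(x,t)$ was a best response before,
\[
t'-t\ge b\,\big(\min(x',d)-\min(x,d)\big).
\]
If $b$ has increased, adding the two best-response inequalities gives $\min(x',d)\ge\min(x,d)$. Hence $t'+c(d-x')^+\ge t+c(d-x)^+$. If $d$ has increased and $(x,t)$ is still a best response, there is nothing to prove. Otherwise $x'>d$, and then $t'\ge t+c(d-x)^+$. This proves monotonicity.

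To build $\pi'$, delete the contracts with $x<\rho$ and replace every other $(x,t)$ by $(x-\rho,\ t/(1+\rho)-\rho)$. Also offer, at that payment, every smaller quantity that is a multiple of $h$. All these contracts have profit at least $-O(\rho)$.

Put $z^+=((1+\rho)b,d+\rho)$. The replacement of $(x,t)$ gives $z$ the utility $u_{z^+}(x,t)/(1+\rho)+\rho(1-b)$. Let $(x,t)$ attain $F_\pi(z^+)$. If $x\ge\rho$, its replacement is a best response of $z$. So is a version of it with quantity at most $\min(x,d+h)$, and this version has the required profit. If $x<\rho$, then $t=O(\rho)$ and $F_\pi(z^+)-cd=O(\rho)$, so the bound holds as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unlimited}]
Let $h$ be a small multiple of $\eta$. We rescale the exploring menus and define $\hat z$ and $\hat\mu$ as in Section \ref{sec:three}.

\emph{1) Sampling.} Choose $\sigma$ uniformly from its $n_0=\log_2(1/h)$ values, and choose $y$ uniformly from $[h,3h)$. For $0\le m,i\le1/h$, let $y_m=y+2mh$ and $s_i=\sigma(1+ih)$. Post the contracts
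\[
\Big(y_m+k\tau,\ \ \frac{\sigma y_m}2+\tau\sum_{i<k}s_i\Big),\qquad0\le m\le1/h,\quad0\le k\le1/h+1 .
\]
A buyer with $b\ge\sigma$ and $d\ge y_m$ prefers group $m$ to earlier groups and to the null option. Group $m+1$ costs $\sigma h$ more. So, as in \eqref{eq:probe}, contract $(m,k)$ with $1\le k\le1/h$ is chosen exactly when the rescaled type satisfies
\[
s_{k-1}\le b<s_k,\qquad y_m<d<y_m+\sigma h/b .
\]
The exceptions lie in $O(1/h)$ strips of width $O(\tau h^{-2})$. They have probability $O(\tau h^{-7})$ and can be ignored.

After such a choice, record the $h$-square containing $(\hat b,y_m)$ with probability $\hat b/(2\sigma)$. The points $y_m$ have intensity $1/(2h)$, and $d-U\sigma h/b$ has density $b/(\sigma h)$. So an $h$-square $R$ is recorded with probability $\nu(R)/(4n_0)$, where
\[
\nu(R)=E\big[(\hat b/b)\,\one[\hat z\in R]\big]\in\big[(1-h)\hat\mu(R),\ (1+h)\hat\mu(R)\big].
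\]
After $n$ buyers, let $\nu_n$ be the counting measure of the records, multiplied by $4n_0/n$. Let $\Lambda=C\log^2(1/h)$. By Bernstein's inequality, with probability $1-h^3$ all squares of all sizes satisfy
\begin{equation}\label{eq:bern}
|\nu_n(R)-\nu(R)|\le\sqrt{\Lambda\hat\mu(R)/n}+\Lambda/n .
\end{equation}

\emph{2) A proxy for profit.} From here on, $z$ is the type before rescaling. If $\hat z$ lies in no square, then $bd=O(h)$. All expectations below omit these buyers.

For the others, take the upper corner of the $\delta$-square containing $\hat z$. Multiply its first coordinate by $1+h$, add $2h$ to its second, and call the result $z_\delta$. Coordinatewise,
\[
z\le z_h\le z_\delta\le\big((1+3\delta)b,\ d+3\delta\big).
\]
Put $A(\pi)=E[F_\pi(z_h)-cd]$. Let $A^*$ be its supremum over normal menus, and let $\gap(\pi)=A^*-A(\pi)$. Lemma \ref{lem:mono} gives
\begin{equation}\label{eq:proxy}
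A^*\ge\OPT_\infty-O(h),\qquad E[F_\pi(z_\delta)-cd]\le\OPT_\infty+O(\delta).
\end{equation}
It also converts any normal $\pi$ into a menu of value at least $A(\pi)-O(h)$. So it suffices to find $\pi$ with $\gap(\pi)=O(h)$. The term $cd$ does not depend on $\pi$, and the seller maximizes $\int F_\pi(z_h)\,d\nu_n$ to within $h$.

\emph{3) Error of the estimate.} Write
\[
F_\pi(z_h)=H_1-\sum_{\delta<1}H_\delta,\qquad H_1=F_\pi(z_1),\qquad H_\delta=F_\pi(z_{2\delta})-F_\pi(z_\delta).
\]
Each $H_\delta$ is nonnegative and constant on $\delta$-squares. Moreover,
\[
\sum_RH_\delta(R)\,\hat\mu(R)=O(\gap(\pi)+\delta),\qquad\sum_RH_\delta(R)=O(n_0/\delta).
\]
Both bounds are clear for $\delta=1$. For $\delta<1$, the first follows from \eqref{eq:proxy}. For the second, view the $\delta$-squares with a given $\sigma$ as a square array, extended by one row and one column. By monotonicity, $H_\delta(R)$ is at most the increase of $F_\pi(z_\delta)$ from $R$ to its upper diagonal neighbor. These increases telescope to $O(1)$ along each of the $O(1/\delta)$ diagonals.

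Take $n=\lceil\Lambda^4h^{-2}\rceil$. By \eqref{eq:bern} and the Cauchy--Schwarz inequality, simultaneously for all normal $\pi$,
\[
\Big|\int F_\pi(z_h)\,d(\nu_n-\nu)\Big|
\le\sum_\delta O\Big(\sqrt{\frac{\Lambda n_0(\gap(\pi)+\delta)}{\delta n}}+\frac{\Lambda n_0}{\delta n}\Big)
=O\big(\sqrt{h(\gap(\pi)+h)}\big).
\]
Replacing $\nu$ by $\hat\mu$ costs another $O(h)$. Comparing the seller's menu with one of gap at most $h$, we get $\gap(\pi)=O(\sqrt{h(\gap(\pi)+h)})$. Hence $\gap(\pi)=O(h)$. For the regret bound, take $\eta=T^{-1/3}$ and post the resulting menu to all remaining buyers.

\emph{4) Lower bound.} Let $c=0$ and $d=1$. Let $b=1$ with probability $p=1/2\pm4\eta$, and $b=1/2$ otherwise. Suppose the low type receives usable quantity $x$. It pays at most $x/2$, and the high type pays at most $1-x$ more. So $V\le x/2+p(1-x)$, while $\OPT_\infty=\max(p,1/2)$. An $\eta$-optimal menu has $x\le1/4$ for one sign and $x\ge3/4$ for the other. Distinguishing these two coins requires $\Omega(\eta^{-2})$ samples.
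\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Why the threshold is three}
Isolating a small set of types takes four contracts at nearly the same payment. One is chosen by those types, and the other three fence it in. In our hard instances, a profitable menu must spread $M$ contracts over well separated payments. By Lemma \ref{lem:cells}, two more contracts cannot isolate such a set. By Lemma \ref{lem:host}, three can, because a contract already on the menu supplies the fourth.

\paragraph{Cases left open}
The lower bounds are proved for $c=0$. For a given $c>0$ we prove only upper bounds. We also do not determine the regret exponent for unlimited menus, where \eqref{eq:lower23} does not apply, or for $M=1$. A single contract is accepted on a quadrant in the coordinates $(b,bd)$, which links the case $M=L=1$ to recent work on bivariate distribution functions \cite{CLM}.

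\paragraph{Computation and buyer behavior}
For fixed $M$, the policies of Theorems \ref{thm:two} and \ref{thm:three} search over $T^{O(M)}$ menus. We make no claim about the running time of the maximization in Theorem \ref{thm:unlimited}. The probes use very small price differences, so they rely on buyers minimizing their cost exactly, as the model assumes.

\section{Conclusion}

We studied how a license holder can learn a menu of spectrum contracts from the choices of independent buyers whose types need not be ordered. At zero cost and for fixed $L\ge M\ge2$, the regret exponent is $3/4$ with at most two spare contracts and $2/3$ with three or more. With unlimited menus, $\tO(\eta^{-2})$ buyers suffice to find an $\eta$-optimal deterministic menu. The faster rates rest on one property: a nearly optimal menu cannot leave many buyers just short of a much more profitable contract.

\begin{thebibliography}{99}
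\bibitem{SL} S.-P. Sheng and M. Liu. Profit incentive in a secondary spectrum market: A contract design approach. arXiv:1207.6445, 2012.
\bibitem{TL} C. Tekin and M. Liu. Online learning in a contract selection problem. arXiv:1305.3334, 2013.
\bibitem{DHP} N. R. Devanur, N. Haghpanah and C.-A. Psomas. Optimal multi-unit mechanisms with private demands. arXiv:1704.05027, 2017.
\bibitem{KL} R. Kleinberg and T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In \emph{Proc. FOCS}, 2003.
\bibitem{BB} M.-F. Balcan and H. Beyhaghi. New guarantees for learning revenue maximizing menus of lotteries and two-part tariffs. arXiv:2302.11700, 2023.
\bibitem{Zuo} S. Zuo. The power of menus in dynamic pricing: Optimal regret and equivalence results. arXiv:2604.24093, 2026.
\bibitem{DLS} Y. Dai, T. Lin and A. Slivkins. The power of two choices in dynamic pricing: As good as full feedback, instance-wise. arXiv:2611.10345, 2026.
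\bibitem{CGGG} N. Cesa-Bianchi, P. Gaillard, C. Gentile and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. In \emph{Proc. COLT}, 2017.
\bibitem{Han} Y. Han, Z. Zhou, A. Flores, E. Ordentlich and T. Weissman. Learning to bid optimally and efficiently in adversarial first-price auctions. arXiv:2007.04568, 2020.
\bibitem{LSW} T. Lattimore, C. Szepesv\'ari and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. In \emph{Proc. ICML}, 2020. arXiv:1911.07676.
\bibitem{Can} E. J. Cand\`es. Harmonic analysis of neural networks. \emph{Applied and Computational Harmonic Analysis}, 6, 1999.
\bibitem{ACFS} P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32, 2002.
\bibitem{CLM} M. Castiglioni, A. Lunghi and A. Marchesi. Breaking the $T^{3/4}$ barrier for regret minimization with bi-dimensional CDFs. arXiv:2607.20258, 2026.
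\end{thebibliography}

\appendix

\begin{proof}[Proof of Lemma \ref{lem:bessel}]
Let $k-k'=h(m,n)$ with $m,n$ integers. Then
\[
\langle G_k,G_{k'}\rangle=h\int\psi(\beta)^2\,\Phi(m+n\beta)\,d\beta,\qquad\Phi(s)=\int\chi(y)\chi(y+s)\,dy .
\]
The function $\chi$ is minus the derivative of $(1-|y|)^+$. So $\Phi=-\Gamma''$, where $\Gamma$ is the autocorrelation of $(1-|y|)^+$. Both $\Phi$ and $\Gamma$ are bounded and supported in $[-2,2]$. For $n\ne0$, two integrations by parts give
\[
|\langle G_k,G_{k'}\rangle|\le\frac h{n^2}\int|(\psi^2)''(\beta)|\,|\Gamma(m+n\beta)|\,d\beta .
\]
The sum over $m$ is $O(h/n^2)$, and for $n=0$ it is $O(h)$. Every row of the Gram matrix thus has absolute sum $O(h)$. The matrix is symmetric, so its norm is $O(h)$. Hence $\sum_k\langle H,G_k\rangle^2=O(h)\|H\|_2^2$ for every $H\in L^2(\mathbb R^2)$.

Put $\nabla_\beta H=H(\beta-h,d)-H(\beta,d)$ and $\nabla_dH=H(\beta,d-h)-H(\beta,d)$. These operators commute and have norm at most $2$. Also $\langle H,g_k\rangle=\langle\nabla_\beta\nabla_dH,G_k\rangle$. Taking $H=\one_{S\cap W}$ proves the first claim, since $\|H\|_2^2\le\mu_0(S)/p_0$.

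For convex $Q$, every section parallel to an axis is an interval. So $\|\nabla_d\one_Q\|_2^2$ is at most $2h$ times the length of the $\beta$-projection of $Q$. The same holds with the coordinates exchanged. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cells}]
Delete every option for which another offers at least the same quantity at a lower payment. Such options are never chosen. Order the rest so that $0=x_0<x_1<\cdots$ and $0=t_0\le t_1\le\cdots$. For $i<j$, and up to a Lebesgue null set, $j$ is preferred to $i$ exactly when $(t_j-t_i)\beta<\min(d,x_j)-x_i$. So the set of types choosing $j$ is
\[
S=\{(\beta,d):\ m(\beta)<x_j,\ \ m(\beta)<d\le x_j+\beta\Delta(\beta)\},
\]
where
\begin{align*}
m(\beta)&=\max_{i<j}\ \{x_i+(t_j-t_i)\beta\},\\
\Delta(\beta)&=\min\{t_l-t_j:\ l>j,\ (t_l-t_j)\beta<x_l-x_j\}.
\end{align*}
An empty maximum is $-\infty$ and an empty minimum is $+\infty$. The function $m$ is convex and nondecreasing. The function $\Delta$ is nondecreasing and takes at most $L+1$ values.

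Split $S\cap W$ into the \emph{left piece}, where $d\le x_j$, and the \emph{right pieces}, where $d>x_j$ and $\Delta(\beta)$ is constant. These are at most $L+2$ convex sets.

Now let the menu be sparse. We may assume $S\cap W\ne\emptyset$, so that $m(2)<x_j$. Recall that $\mu_0$ dominates $p_0$ times area on $[1,4]\times[12,30]$, and that $\omega(Q)\le1$ for $Q\subseteq W$.

If $x_j>28$, then $S$ contains $[1,2]\times[27,28]$, and $\mu_0(S)\ge p_0$. If $x_j<16$, then $S$ contains $\{\beta\}\times[16,17]$ for each $\beta$ in the projection of a piece $Q$. So $\mu_0(S)\ge p_0\,\omega(Q)$.

Suppose $16\le x_j\le28$. The $d$-projection of the left piece has length at most $\min(10,x_j-m(2))$. Since $S$ contains $[1,2]\times(m(2),x_j]$, we have $\mu_0(S)\ge p_0\min(4,x_j-m(2))$. This settles the left piece. For a right piece $Q$ on which $\Delta(\beta)=\Delta$, there are three cases.
\begin{description}
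\item[Case 1.] $\Delta\ge1/4$. Then $S$ contains $\{\beta\}\times(x_j,x_j+1/4]$ for each $\beta$ in the projection of $Q$. So $\mu_0(S)\ge p_0\,\omega(Q)/4$.
\item[Case 2.] $\Delta(1)=\Delta<1/4$. Then $S$ contains $[1,2]\times(x_j,x_j+\Delta]$, and the $d$-projection of $Q$ has length at most $3\Delta$. So $\mu_0(S)\ge p_0\,\omega(Q)/3$.
\item[Case 3.] $\Delta(1)<\Delta<1/4$. Then $j$ and two later options have payments in $[t_j,t_j+1/4]$. Sparseness forces $t_j-t_{j-1}>1/4$, so $m$ has slope at least $1/4$. Hence $S$ contains the triangle
\[
\{1\le\beta\le2,\ \ x_j-(2-\beta)/4<d\le x_j\},
\]
and $\mu_0(S)\ge p_0/8$.
\end{description}
In every case $\omega(Q)=O(\mu_0(S))$.
\end{proof}

\end{document}
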